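# A Lanczos continued fraction for the time-ordered exponential: unitarity, global convergence and the exact worst-case error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dyson series of a time-ordered exponential converges on every bounded interval, but its truncations are not unitary. The Magnus and Fer expansions preserve unitarity, but are guaranteed to converge only on short intervals. We construct a matrix continued fraction that is both unitary and globally convergent. It is generated by a block Lanczos process whose inner product is defined by the Hamiltonian $\mathsf H(t)$, shifted so as to be positive definite. For every integrable positive definite $\mathsf H$, the process is free of breakdowns, and its $n$th convergent is unitary and matches the Dyson series through order $2n$. Our main theorem determines its worst-case error. Over all dimensions and all such $\mathsf H$ with $\int\|\mathsf H\|\le L$, this error *equals* the largest error on $[0,L]$ of the scalar $[n/n]$ Padé approximant of $e^{-ix}$. For the generator $-\mathsf H(t)$, the error is at most $4(1+n/L)^{1-2n}$. After doubling the dimension and changing frame, the method converges superlinearly for every integrable coefficient matrix. In contrast, we show that the $\ast$-Lanczos algorithm of Giscard and Pozza diverges doubly exponentially, without breakdown, on a bounded periodic Hamiltonian on $\ell^2$. All results are in exact arithmetic.

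## 1 Introduction

Let $\mathsf A(t)$ be an $N\times N$ matrix with integrable entries on a bounded interval, which we scale to $I=[0,1]$. Its time-ordered exponential is the solution of

$$\mathsf U'(t)=\mathsf A(t)\mathsf U(t),\qquad \mathsf U(0)=\mathsf{Id}. \tag{1.1}$$

The main case in applications is the Schrödinger equation, where $\mathsf A=-i\mathsf H$ with $\mathsf H(t)$ Hermitian.

Giscard and Pozza [1, 2] brought the Lanczos method to this problem. Their $\ast$-Lanczos algorithm produces a tridiagonal matrix of two-time kernels, matches $2n$ moments after $n$ steps, and expresses $\boldsymbol w^\dagger\mathsf U\boldsymbol v$ as a continued fraction. Barring breakdown, it is exact at step $N$. Its use for large systems rests on the expectation that far fewer steps suffice. However, the error bound in [1, Section 3.1] involves the size of the computed coefficients, for which no a priori estimate is given.

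This leaves a basic question. Is there a Lanczos process for (1.1) with the guarantees of the Hermitian Lanczos algorithm, namely no serious breakdown, preservation of structure, and a convergence rate fixed by the width of the spectrum?

We show that the $\ast$-Lanczos algorithm does not have these guarantees, and we construct a process that does. Let $\mathsf H$ be integrable and positive definite almost everywhere. For the Schrödinger equation, positivity can always be arranged by a change of global phase. Our process yields unitary matrices $\mathsf R_n$, and the main result, Theorem 3.5, states that for $\mathsf A=-i\mathsf H$

$$\sup_{N\ge1}\ \sup_{\int\|\mathsf H\|\le L}\|\mathsf U(1)-\mathsf R_n\|=\max_{0\le x\le L}\big|e^{-ix}-r_n(-ix)\big|\le\frac{(n!)^2L^{2n+1}}{(2n)!\,(2n+1)!}. \tag{1.2}$$

Here $r_n$ is the $[n/n]$ Padé approximant of the exponential. Thus the worst input is a constant scalar. Non-commutativity, dimension, oscillations and lack of smoothness add nothing to the worst-case error.

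We also prove the following results.

- For every integrable $\mathsf A$, the process applied to an associated system of size $2N$ converges at a rate $(C/n)^{2n}$, with $C$ depending only on $\int\|\mathsf A\|$ (Theorem 3.1).
- For $\mathsf A=-\mathsf H$, a number of steps of order $\sqrt L$ gives any fixed accuracy (Theorem 3.7).
- There is a bounded periodic Hamiltonian on $\ell^2$ whose $\ast$-Lanczos approximations exceed $\exp(2^{n-3}t)$ in modulus, for each $t>0$ and all large $n$ (Theorem 4.3).
- For $\mathsf A=-i\mathsf H$ and $\mathsf A=-\mathsf H$, a matrix-free variant computes $\boldsymbol w^\dagger\mathsf U(1)\boldsymbol v$ with comparable bounds (Theorem 5.1).

### 1.1 Existing analytical approaches

The Dyson series and the path-sum method [3] converge unconditionally, but their truncations are in general not unitary. The Magnus expansion preserves unitarity. It converges when $\int\|\mathsf A\|<\pi$, and this constant cannot be increased in general [4, 5]. The Fer expansion also preserves unitarity. For Hermitian Hamiltonians, its guaranteed radius was recently raised from $2$ to about $2.6058$ [6]. Longer intervals are normally treated by subdivision.

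Two other Krylov approaches should be mentioned. Takahashi and del Campo [7] apply the Lanczos recursion to $\mathsf H(t)-i\partial_t$, which requires derivatives of $\mathsf H$. Pozza [8] bounds the error of the best $\ast$-polynomial approximation for analytic Hermitian $\mathsf A(t)$ by a scalar approximation error, under a commutation hypothesis on the eigenvectors. Lemma 3.4 below is a comparison of this kind in a weighted norm, with neither analyticity nor commutation.

### 1.2 Lanczos processes and Padé approximants: Background

For constant matrices, a priori bounds for the Lanczos approximation of the exponential are due to Druskin and Knizhnerman [9] and to Hochbruck and Lubich [10]. The required number of steps grows linearly with the spectral width in the skew-Hermitian case, and like its square root in the negative definite case. We recover both laws for time-dependent matrices.

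Several of our ingredients are classical.

- The identity (2.3) and the proof of unitarity belong to Livšic's theory of characteristic functions [11].
- Our convergents are matrix Padé approximants of the Dyson series. Unitarity of diagonal Padé approximants is well known in scattering theory [12], and there is a convergence theory for matrix Stieltjes series [13].
- The monotone motion of the eigenvalues of a unitary flow is a standard tool in oscillation theory [14].

To our knowledge, the identity in (1.2) and the other dimension-free bounds below are new. Their main source is a completion argument: every positive Hamiltonian is the first part of a longer one whose propagator is scalar.

### 1.3 Outline

Section 2 builds the process and proves its algebraic properties. Section 3 is devoted to convergence. Section 4 contains examples, including the divergence of the $\ast$-Lanczos algorithm. Section 5 treats the matrix-free variant and its cost, and Section 6 concludes.

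## 2 The weighted Lanczos algorithm

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\dagger$ for adjoints.

### 2.1 Canonical systems and their moments

Let $\mathsf J=\mathsf J^\dagger=\mathsf J^{-1}$ be a constant matrix. Let $\mathsf H(t)$ be integrable, Hermitian and positive definite almost everywhere. For $z\in\mathbb C$, we consider the canonical system

$$\mathsf U_z'=z\,\mathsf J\mathsf H\,\mathsf U_z,\qquad \mathsf U_z(0)=\mathsf{Id},\qquad L:=\int_0^1\|\mathsf H(t)\|\,dt. \tag{2.1}$$

These assumptions stand throughout, except in Theorem 4.3. Every system (1.1) can be brought to this form.

**(a)** If $\mathsf A=-i\mathsf G$ with $\mathsf G$ Hermitian, choose an integrable $\lambda(t)<\lambda_{\min}(\mathsf G(t))$. With $\mathsf J=\mathsf{Id}$ and $\mathsf H=\mathsf G-\lambda\,\mathsf{Id}$, we have $\mathsf U=e^{-i\int_0^t\lambda}\,\mathsf U_{-i}$. The number $L$ can be made arbitrarily close to $\int(\lambda_{\max}-\lambda_{\min})$.

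**(b)** If $\mathsf A$ is Hermitian, choose an integrable $\lambda(t)>\lambda_{\max}(\mathsf A(t))$. With $\mathsf J=\mathsf{Id}$ and $\mathsf H=\lambda\,\mathsf{Id}-\mathsf A$, we have $\mathsf U=e^{\int_0^t\lambda}\,\mathsf U_{-1}$.

**(c)** If $\mathsf A=-i\mathsf J\mathsf G$ with $\mathsf G$ Hermitian, choose an integrable $a(t)>\|\mathsf G(t)\|$ and put $\ell(t)=\int_0^ta$. With $\mathsf H=a\,\mathsf{Id}+e^{-i\ell\mathsf J}\mathsf Ge^{i\ell\mathsf J}$, we have $\mathsf U=e^{i\ell\mathsf J}\mathsf U_{-i}$ and $L\le2\int a$.

**(d)** If $\mathsf A$ is arbitrary, apply (c) to

$$\begin{pmatrix}\mathsf A&0\\0&-\mathsf A^\dagger\end{pmatrix}=-i\begin{pmatrix}0&\mathsf{Id}\\\mathsf{Id}&0\end{pmatrix}\begin{pmatrix}0&-i\mathsf A^\dagger\\ i\mathsf A&0\end{pmatrix}.$$

For vector or matrix functions, set

$$\langle \mathsf X,\mathsf Y\rangle:=\int_0^1\mathsf X^\dagger\mathsf H\,\mathsf Y\,dt,\qquad (K\mathsf X)(t):=\mathsf J\int_0^t\mathsf H\,\mathsf X\,ds. \tag{2.2}$$

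Let $\mathcal H$ be the Hilbert space of vector functions with $\|u\|^2:=\langle u,u\rangle<\infty$. Let $B:\mathbb C^N\to\mathcal H$ send a vector to the corresponding constant function, so that $B^\dagger u=\int_0^1\mathsf Hu$. The Dyson terms are $\mathsf D_j:=K^j\mathsf{Id}$, and $\mathsf U_z=\sum_j z^j\mathsf D_j$. For the matrix $\mathsf{JH}$, they are the $\ast$-powers of [1], integrated once and with the initial time fixed.

**Lemma 2.1.** *We have $\|B\|^2\le L$, $\|K^j\|\le L^j/j!$, and*

$$K+K^\dagger=B\mathsf JB^\dagger,\qquad \mathsf U_z(1)=\mathsf{Id}+z\,\mathsf JB^\dagger(1-zK)^{-1}B. \tag{2.3}$$

*Proof.* First, $B^\dagger B=\int\mathsf H$. Next, with $h=\|\mathsf H\|$,

$$|\mathsf H^{1/2}Ku|(t)\le h(t)^{1/2}\int_0^th^{1/2}\,|\mathsf H^{1/2}u|\,ds.$$

In the variable $x=\int_0^th$, this majorant is unitarily equivalent to integration on $L^2(0,L)$. Its $j$th power is convolution with $x^{j-1}/(j-1)!$, which has norm at most $L^j/j!$.

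Fubini's theorem gives $(K^\dagger u)(t)=\mathsf J\int_t^1\mathsf Hu$, and hence the first identity. The second is the integral form of (2.1). $\square$

### 2.2 Building up the Lanczos process

Consider the Krylov subspaces

$$\mathcal K_n:=\operatorname{span}\{K^jB\boldsymbol c:\ 0\le j<n,\ \boldsymbol c\in\mathbb C^N\},\qquad \mathcal K_0:=\{0\}.$$

By (2.3), $K^\dagger$ also maps $\mathcal K_n$ into $\mathcal K_{n+1}$. Orthogonalization therefore leads to a three-term recurrence, given in Table 1. Its coefficients are constant $N\times N$ matrices, and it involves no differentiation and no $\ast$-inversion.

> **Table 1: Weighted Lanczos algorithm.**
>
> Initialize $\beta_0=\big(\int_0^1\mathsf H\big)^{1/2}$, $\mathsf V_{-1}=0$, $\mathsf V_0=\beta_0^{-1}$.
>
> For $k=0,1,2,\dots$
>
> $\qquad\alpha_k=\langle\mathsf V_k,K\mathsf V_k\rangle$,
>
> $\qquad\widehat{\mathsf V}_{k+1}=K\mathsf V_k-\mathsf V_k\alpha_k+\mathsf V_{k-1}\beta_k$,
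>
> $\qquad\beta_{k+1}=\langle\widehat{\mathsf V}_{k+1},\widehat{\mathsf V}_{k+1}\rangle^{1/2}$,
>
> $\qquad\mathsf V_{k+1}=\widehat{\mathsf V}_{k+1}\beta_{k+1}^{-1}$.

Let $\mathsf T_n$ be the block tridiagonal matrix with diagonal blocks $\alpha_0,\dots,\alpha_{n-1}$, subdiagonal blocks $\beta_1,\dots,\beta_{n-1}$, and superdiagonal blocks $-\beta_1,\dots,-\beta_{n-1}$. The $n$th *convergent* is

$$\mathsf R_n(z):=\mathsf{Id}+z\,\mathsf J\beta_0\big[(\mathsf{Id}-z\mathsf T_n)^{-1}\big]_{11}\beta_0 .$$

Taking Schur complements, we obtain the following identity of rational matrix functions, where the fraction ends with $\mathsf{Id}-z\alpha_{n-1}$:

$$\mathsf R_n(z)=\mathsf{Id}+z\,\mathsf J\beta_0\Big(\mathsf{Id}-z\alpha_0+z^2\beta_1\big(\mathsf{Id}-z\alpha_1+z^2\beta_2(\cdots)^{-1}\beta_2\big)^{-1}\beta_1\Big)^{-1}\beta_0 . \tag{2.4}$$

**Theorem 2.2.** *The algorithm has the following properties.*

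1. *(No breakdown.) Every $\beta_k$ is positive definite.*
2. *(Matching moment property.) $\mathsf R_n(z)=\mathsf U_z(1)+O(z^{2n+1})$ as $z\to0$.*
3. *(Structure.) If $\operatorname{Re}z=0$ and $\mathsf{Id}-z\mathsf T_n$ is invertible, then $\mathsf R_n(z)^\dagger\mathsf J\mathsf R_n(z)=\mathsf J$.*
4. *If $\mathsf J=\mathsf{Id}$ and $\operatorname{Re}z\le0$, then $\mathsf{Id}-z\mathsf T_n$ is invertible and $\|\mathsf R_n(z)\|\le1$. In particular, $\mathsf R_n(z)$ is unitary for every imaginary $z$.*

### 2.3 Proof of Theorem 2.2

(1) Suppose that $\sum_{j\le m}\mathsf D_j\boldsymbol c_j=0$ in $\mathcal H$. This continuous function then vanishes identically. Evaluation at $t=0$ gives $\boldsymbol c_0=0$. Differentiating and cancelling $\mathsf{JH}$ gives $\sum_{j\ge1}\mathsf D_{j-1}\boldsymbol c_j=0$. By induction, all $\boldsymbol c_j$ vanish, so $\dim\mathcal K_n=nN$.

Assume that the columns of $\mathsf V_0,\dots,\mathsf V_j$ form an orthonormal basis of $\mathcal K_{j+1}$ for every $j\le k$. For $i<k$, (2.3) gives

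$$\langle\mathsf V_i,K\mathsf V_k\rangle=-\langle\mathsf V_k,K\mathsf V_i\rangle^\dagger.$$

This equals $-\beta_k$ if $i=k-1$, and $0$ otherwise. So $\widehat{\mathsf V}_{k+1}$ is the component of $K\mathsf V_k$ orthogonal to $\mathcal K_{k+1}$. Its $N$ columns, together with $\mathcal K_{k+1}$, span $\mathcal K_{k+2}$. They are therefore independent, and $\beta_{k+1}$ is positive definite.

Let $\Pi_n$ be the orthogonal projector onto $\mathcal K_n$. We have shown that $\mathsf T_n$ is the matrix of $\Pi_nK|_{\mathcal K_n}$, and we identify the two. Since $B\boldsymbol c=\mathsf V_0\beta_0\boldsymbol c$,

$$\mathsf R_n(z)=\mathsf{Id}+z\,\mathsf JB^\dagger\mathsf X,\qquad \mathsf X:=(1-z\mathsf T_n)^{-1}B,\qquad \mathsf T_n+\mathsf T_n^\dagger=B\mathsf JB^\dagger. \tag{2.5}$$

In the basis $\mathbf D=[\mathsf D_0,\dots,\mathsf D_{n-1}]$, the same formula reads

$$\mathsf R_n(z)=\mathsf{Id}+z\,\mathsf J\,\mathsf b^\dagger\mathsf M^{-1}\mathsf b,\qquad \mathsf b=\langle\mathbf D,\mathsf{Id}\rangle,\quad \mathsf M=\langle\mathbf D,\mathbf D-zK\mathbf D\rangle . \tag{2.6}$$

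(2) For $j\le n-1$, we have $\mathsf T_n^jB=K^jB$ and $(\mathsf T_n^\dagger)^jB=(K^\dagger)^jB$. Hence $B^\dagger\mathsf T_n^jB=B^\dagger K^jB$ for $j\le2n-1$. Now compare (2.3) and (2.5).

(3) Expand $\mathsf R_n^\dagger\mathsf J\mathsf R_n$ using (2.5), and substitute $B=(1-z\mathsf T_n)\mathsf X$ in the two linear terms. This gives

$$\mathsf R_n^\dagger\mathsf J\mathsf R_n-\mathsf J=2(\operatorname{Re}z)\,\langle\mathsf X,\mathsf X\rangle. \tag{2.7}$$

(4) Let $\mathsf T_ny=\mu y$ with $\operatorname{Re}\mu\le0$. Then $|B^\dagger y|^2=2(\operatorname{Re}\mu)\|y\|^2\le0$, so the first block of $y$ vanishes. The $\beta_k$ are invertible, so the successive block rows of $\mathsf T_ny=\mu y$ force $y=0$. Thus all eigenvalues of $\mathsf T_n$ have positive real part, and (2.7) completes the proof. $\square$

## 3 Convergence and related properties

### 3.1 Convergence for arbitrary systems

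**Theorem 3.1.** *If $n\ge24|z|L$, then $\mathsf{Id}-z\mathsf T_n$ is invertible and*

$$\|\mathsf U_z(1)-\mathsf R_n(z)\|\le4|z|L\left(\frac{12|z|L}{n}\right)^{2n}.$$

By reduction (d), this covers every integrable $\mathsf A$, with $|z|=1$ and $L\le2\int\|\mathsf A\|+\varepsilon$ for any prescribed $\varepsilon>0$. The proof rests on a Jackson-type inequality.

**Lemma 3.2.** *If $m\ge1$ and $u\perp\mathcal K_m$, then $Ku\perp\mathcal K_{m-1}$ and $\|Ku\|\le(eL/m)\|u\|$.*

*Proof.* The first claim follows from $K^\dagger\mathcal K_{m-1}\subset\mathcal K_m$. Iterating it gives $B^\dagger K^ju=0$ for $j<m$. Hence the skew-adjoint operator $S=K-\frac12B\mathsf JB^\dagger$ satisfies $S^ju=K^ju$ for $j\le m$. For $\|u\|=1$, the spectral theorem and Jensen's inequality give

$$\|Ku\|=\|Su\|\le\|S^mu\|^{1/m}=\|K^mu\|^{1/m}\le L/(m!)^{1/m}\le eL/m.\qquad\square$$

*Proof of Theorem 3.1.* Put $m=\lceil n/3\rceil$ and $q=eL/m$. Note that $2m-1\le3m-2\le n$. Split $y\in\mathcal K_n$ as $y_1+y_2$, with $y_1\in\mathcal K_{2m-1}$ and $y_2\perp\mathcal K_{2m-1}$.

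We have $\mathsf T_n^my_1=\Pi_nK^my_1$, which has norm at most $q^m\|y_1\|$. Moreover, $\mathsf T_n^iy_2\perp\mathcal K_m$ for $i<m$, so Lemma 3.2 gives $\|\mathsf T_n^my_2\|\le q^m\|y_2\|$. Thus $\|\mathsf T_n^m\|\le\sqrt2\,q^m$. In particular, the spectral radius of $\mathsf T_n$ is at most $\sqrt2\,q\le\gamma:=12L/n$.

Write $j\ge2n$ as $j=am+b$ with $m\le b\le2m-1$. Since $\mathsf T_n^bB=\Pi_nK^bB$ and $\|K^b\|\le q^b$, we get $\|B^\dagger\mathsf T_n^jB\|\le L\gamma^j$. Lemma 2.1 gives the same bound for $B^\dagger K^jB$. By the matching moment property, the error is at most $2|z|L\sum_{j\ge2n}(|z|\gamma)^j$. It remains to use $|z|\gamma\le1/2$. $\square$

### 3.2 Completion to a scalar system

For the rest of Section 3, we take $\mathsf J=\mathsf{Id}$. We need the Bessel polynomials, written in the variable $1/s$:

$$y_n(s):=\sum_{j=0}^n\frac{(n+j)!}{j!\,(n-j)!}\,s^{-j}.$$

They satisfy $y_{n+1}=2(2n+1)s^{-1}y_n+y_{n-1}$, with $y_{-1}=y_0=1$. The diagonal Padé approximant of $e^s$ is $r_n(s)=\pi_n(s)/\pi_n(-s)$, where $\pi_n(s)=s^ny_n(s)$; see [12]. For real $x\neq0$, a classical identity for spherical Bessel functions [15, §10.49(iv)] gives

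$$|y_n(ix)|^2=\sum_{k=0}^n\frac{(n+k)!}{(n-k)!}\binom{2k}{k}x^{-2k}. \tag{3.1}$$

The function $\pi_n(s)\pi_n(-s)\,(1-r_n'/r_n)$ is a polynomial of degree $2n$ with leading coefficient $(-1)^n$. It is $O(s^{2n})$ at the origin, so it equals $(-1)^ns^{2n}$. Integrating along the imaginary axis, we find

$$r_n(-ix)^{-1}e^{-ix}=e^{-i\delta_n(x)},\qquad \delta_n(x):=\int_0^x\frac{d\xi}{|y_n(i\xi)|^2}. \tag{3.2}$$

The function $\delta_n$ is increasing. Keeping only the term $k=n$ in (3.1) shows that, for $x\ge0$,

$$\delta_n(x)\le\varepsilon_n(x):=\frac{(n!)^2x^{2n+1}}{(2n)!\,(2n+1)!}. \tag{3.3}$$

All the definitions of Section 2 apply on any interval $[0,\tau]$.

**Lemma 3.3 (Completion).** *Let $L'>L$. Then $\mathsf H$ has an integrable, almost everywhere positive definite extension to $[0,2]$ such that*

$$\mathsf U_z(2)=e^{zL'}\mathsf{Id}\quad\text{for all }z,\qquad \int_0^2\mathsf D_a^\dagger\mathsf H\,\mathsf D_b\,dt=\Big(\int_0^{L'}\frac{x^a}{a!}\frac{x^b}{b!}\,dx\Big)\mathsf{Id}\quad\text{for all }a,b\ge0.$$

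*The $n$th convergent on $[0,2]$ is $r_n(zL')\mathsf{Id}$.*

*Proof.* Let $h=\|\mathsf H\|+L'-L$. For $0<s\le1$, define

$$\mathsf H(1+s):=h(1-s)\,\mathsf{Id}-\mathsf H(1-s).$$

Differentiation shows that $\mathsf U_z(1+s)=\exp\big(z\int_{1-s}^1h\big)\mathsf U_z(1-s)$. Hence $\mathsf U_z(2)=e^{zL'}\mathsf{Id}$.

Integrating the derivative of $\mathsf U_w^\dagger\mathsf U_z$ gives

$$\int_0^2\mathsf U_w^\dagger\mathsf H\,\mathsf U_z\,dt=\frac{e^{(\bar w+z)L'}-1}{\bar w+z}\,\mathsf{Id}=\Big(\int_0^{L'}e^{(\bar w+z)x}dx\Big)\mathsf{Id}.$$

Comparing the coefficients of $\bar w^az^b$ proves the second identity.

By (2.6), the convergents depend only on these Gram matrices. They therefore coincide with the convergents for $\mathsf H\equiv\mathsf{Id}$ on $[0,L']$. The latter are scalar rational functions of type $(n,n)$ that match $e^{zL'}$ through order $2n$, so they equal $r_n(zL')$. $\square$

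**Lemma 3.4 (Comparison).** *For every scalar polynomial $p(\lambda)=\sum_j p_j\lambda^j$ and every $\boldsymbol c\in\mathbb C^N$,*

$$\|p(K)B\boldsymbol c\|^2\le|\boldsymbol c|^2\int_0^L\Big|\sum_jp_j\frac{x^j}{j!}\Big|^2dx. \tag{3.4}$$

*Consequently, for $z\ne0$ and $m\ge0$, there is a scalar polynomial $q$ of degree less than $m$ such that*

$$\|B\boldsymbol c-(1-zK)q(K)B\boldsymbol c\|\le\rho_m(z)|\boldsymbol c|,\qquad \rho_m(z)^{-2}:=\frac1L\sum_{k=0}^m(2k+1)|y_k(-zL)|^2. \tag{3.5}$$

*Both statements also hold with $K^\dagger$ in place of $K$.*

*Proof.* The left side of (3.4) is an integral of a nonnegative function over $[0,1]$. Extend the integral to $[0,2]$, apply Lemma 3.3, and let $L'\downarrow L$.

The substitution $\lambda^j\mapsto x^j/j!$ sends $y_k(-L/\lambda)$ to the Legendre polynomial $P_k(1-2x/L)$, whose squared norm on $[0,L]$ is $L/(2k+1)$. By the Cauchy–Schwarz inequality, the minimum of the integral in (3.4), over $\deg p\le m$ with $p(1/z)=1$, is $\rho_m(z)^2$. Such a $p$ has the form $1-(1-z\lambda)q(\lambda)$, which proves (3.5).

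Finally, the time reversal $t\mapsto1-t$ exchanges $K$ and $K^\dagger$ and leaves $L$ unchanged. $\square$

### 3.3 The exact worst-case error for the Schrödinger equation

**Theorem 3.5 (Main theorem).** *Let $\mathsf J=\mathsf{Id}$ and $n\ge1$. Write $\mathsf U=\mathsf U_{-i}(1)$ and $\mathsf R_n=\mathsf R_n(-i)$. If $\delta_n(L)<2\pi$, then there is a Hermitian matrix $\Phi_n$ such that*

$$\mathsf U=\mathsf R_n\,e^{-i\Phi_n},\qquad 0\le\Phi_n\le\delta_n(L)\,\mathsf{Id}. \tag{3.6}$$

*For every value of $L$,*

$$\|\mathsf U-\mathsf R_n\|\le\max_{0\le x\le L}\big|e^{-ix}-r_n(-ix)\big|=2\sin\frac{\min\{\delta_n(L),\pi\}}2\le\varepsilon_n(L). \tag{3.7}$$

*The middle quantity is attained by a constant scalar Hamiltonian $\mathsf H\equiv x$ with $0<x\le L$. Hence (1.2) holds.*

We first show that the error moves in one direction only as the interval grows.

**Lemma 3.6.** *Fix an imaginary $z$. Let $\mathsf R(\tau)$ be the $n$th convergent on $[0,\tau]$, with $\mathsf R(0)=\mathsf{Id}$. Then $\mathsf R$ is locally absolutely continuous for $\tau>0$, and there is a continuous matrix function $\mathsf Y(\tau)$, $\tau>0$, such that almost everywhere*

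$$\mathsf R'=z\,(\mathsf H-\mathsf Y^\dagger\mathsf H\mathsf Y)\,\mathsf R.$$

*Moreover, $\mathsf R$ is jointly continuous in $\tau\ge0$ and imaginary $z$.*

*Proof.* In (2.6), the functions $\mathbf D$ and $K\mathbf D$ do not depend on $\tau$, which enters only as the upper limit of integration. For $\tau>0$, the matrix $\mathsf M$ is invertible by Theorem 2.2. This gives the stated regularity for $\tau>0$. Continuity at $\tau=0$ follows from

$$\|\mathsf R-\mathsf{Id}\|\le\frac{|z|\ell}{1-|z|\ell},\qquad \ell=\int_0^\tau\|\mathsf H\|,$$

which holds when $|z|\ell<1$.

Define

$$\mathsf X=\mathbf D\,\mathsf M^{-1}\mathsf b=(1-z\mathsf T_n)^{-1}B,\qquad \widetilde{\mathsf X}=\mathbf D\,(\mathsf M^\dagger)^{-1}\mathsf b=(1-\bar z\mathsf T_n^\dagger)^{-1}B.$$

Since $\bar z=-z$, (2.5) gives

$$(1-\bar z\mathsf T_n^\dagger)\mathsf X=(1-z\mathsf T_n+zBB^\dagger)\mathsf X=B\mathsf R.$$

Hence $\mathsf X=\widetilde{\mathsf X}\mathsf R$.

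Now differentiate (2.6), evaluating all functions at $t=\tau$. We have $\mathsf b'=\mathbf D^\dagger\mathsf H$, $\mathsf M'=\mathbf D^\dagger\mathsf H(\mathbf D-zK\mathbf D)$, and $z(K\mathsf X)(\tau)=\mathsf R-\mathsf{Id}$. Therefore

$$\begin{aligned}\mathsf R'&=z\big[\mathsf H\mathsf X+\widetilde{\mathsf X}^\dagger\mathsf H-\widetilde{\mathsf X}^\dagger\mathsf H(\mathsf X-\mathsf R+\mathsf{Id})\big]\\&=z\big[\mathsf H\mathsf R-(\mathsf{Id}-\widetilde{\mathsf X})^\dagger\mathsf H(\mathsf R-\mathsf X)\big].\end{aligned}$$

Take $\mathsf Y=\mathsf{Id}-\widetilde{\mathsf X}(\tau)$. Then $\mathsf R-\mathsf X(\tau)=\mathsf Y\mathsf R$, and the claim follows. $\square$

*Proof of Theorem 3.5.* Suppose that $\delta_n(L)<2\pi$. Choose $L'>L$ with $\delta:=\delta_n(L')<2\pi$, and extend $\mathsf H$ as in Lemma 3.3. For $x\in[0,1]$ and $\tau\in[0,2]$, take $z=-ix$ and set

$$\mathsf E_x(\tau):=\mathsf R(\tau)^{-1}\mathsf U_z(\tau).$$

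This matrix is unitary and jointly continuous in $(x,\tau)$. By Lemma 3.6,

$$\mathsf E_x'=-i\mathsf W\mathsf E_x,\qquad \mathsf W=x\,(\mathsf Y\mathsf R)^\dagger\mathsf H\,(\mathsf Y\mathsf R)\ge0.$$

By Lemma 3.3 and (3.2), both ends of this path are scalar:

$$\mathsf E_x(0)=\mathsf{Id},\qquad \mathsf E_x(2)=e^{-i\delta_n(xL')}\,\mathsf{Id}.$$

Let $\Gamma=\{e^{-i\varphi}:0\le\varphi\le\delta\}$. Let $\mathcal X$ be the set of $x\in[0,1]$ such that the spectrum of $\mathsf E_x(\tau)$ lies in $\Gamma$ for all $\tau\in[0,2]$. This set is closed and contains $0$. We show that it is also open in $[0,1]$.

Put $\mathsf F=e^{i\delta/2}\mathsf E_x$. For $x\in\mathcal X$, the spectrum of $\mathsf F(\tau)$ stays away from $-1$, because $\delta/2<\pi$. By compactness, $\mathsf{Id}+\mathsf F(\tau)$ remains invertible for all $\tau$ when $x$ is close to a point of $\mathcal X$. For such $x$, consider the Hermitian matrix

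$$\mathsf C=i(\mathsf F-\mathsf{Id})(\mathsf F+\mathsf{Id})^{-1}.$$

An eigenvalue $e^{-i\psi}$ of $\mathsf F$, with $|\psi|<\pi$, corresponds to the eigenvalue $\tan(\psi/2)$ of $\mathsf C$. Moreover,

$$\mathsf C'=2(\mathsf{Id}+\mathsf F)^{-1}\mathsf W(\mathsf{Id}+\mathsf F^\dagger)^{-1}\ge0.$$

Since $0\le\delta_n(xL')\le\delta$, we obtain

$$-\tan(\delta/4)\,\mathsf{Id}=\mathsf C(0)\le\mathsf C(\tau)\le\mathsf C(2)\le\tan(\delta/4)\,\mathsf{Id}.$$

This says that $x\in\mathcal X$.

Therefore $\mathcal X=[0,1]$. Taking $x=\tau=1$ and letting $L'\downarrow L$ proves (3.6).

If $\delta_n(L)\le\pi$, then (3.6) gives $\|\mathsf U-\mathsf R_n\|\le2\sin(\delta_n(L)/2)$. Otherwise the bound $2$ follows from unitarity. The remaining relations in (3.7) follow from (3.2) and (3.3). Finally, for $N=1$ and $\mathsf H\equiv x$, we have $\mathsf U=e^{-ix}$ and $\mathsf R_n=r_n(-ix)$. $\square$

Convergence sets in near $n=L/2$. Indeed, let $L\le2\theta n$ with $0<\theta<1$, and put $k=\lfloor n\sqrt{1-\theta}\rfloor$. Then

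$$\frac{(n+k)!}{(n-k)!}\ge(n^2-k^2)^k\ge(\theta n^2)^k,\qquad \binom{2k}k\ge\frac{4^k}{2k+1}.$$

Keeping only this term in (3.1) gives $\delta_n(L)\le(2k+1)L\,\theta^k$.

### 3.4 The square-root law for Hermitian generators

**Theorem 3.7.** *Let $\mathsf J=\mathsf{Id}$ and $n\ge1$. Then*

$$\|\mathsf U_{-1}(1)-\mathsf R_n(-1)\|\le4\Big(1+\frac nL\Big)^{1-2n}.$$

*Proof.* Write $\rho_m=\rho_m(-1)$, and let $\boldsymbol c,\boldsymbol d$ be unit vectors. Put

$$g=(1+K)^{-1}B\boldsymbol c-(1+\mathsf T_n)^{-1}B\boldsymbol c.$$

Then $(\mathsf U_{-1}(1)-\mathsf R_n(-1))\boldsymbol c=-B^\dagger g$ and $(1+K)g\perp\mathcal K_n$.

By Lemma 3.4, some $\tilde u\in\mathcal K_n$ satisfies $\|B\boldsymbol d-(1+K^\dagger)\tilde u\|\le\rho_n$. Hence

$$|\boldsymbol d^\dagger B^\dagger g|=|\langle B\boldsymbol d-(1+K^\dagger)\tilde u,\,g\rangle|\le\rho_n\|g\|.$$

Similarly, some $u\in\mathcal K_{n-1}$ has a residual $s=B\boldsymbol c-(1+K)u\in\mathcal K_n$ with $\|s\|\le\rho_{n-1}$. Since $\mathsf T_nu=Ku$,

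$$g=(1+K)^{-1}s-(1+\mathsf T_n)^{-1}s.$$

If an operator $Z$ satisfies $Z+Z^\dagger\ge0$, then $(1+Z)^{-1}-\frac12=\frac12(1-Z)(1+Z)^{-1}$ has norm at most $\frac12$. This applies to both $K$ and $\mathsf T_n$, so $\|g\|\le\|s\|$. The error is thus at most $\rho_n\rho_{n-1}\le\rho_{n-1}^2$.

Multiplying the recurrence for $y_k(L)$ by $y_k(L)$ and summing gives

$$\rho_m(-1)^2=\frac2{y_m(L)\,y_{m+1}(L)-1}. \tag{3.8}$$

Also, $(k+j)!/k!\ge(k+1)^j$, so $y_k(L)\ge(1+(k+1)/L)^k$. The error is therefore at most $2/(M-1)$, where $M=(1+n/L)^{2n-1}$. It is also at most $2$, since both matrices are contractions. Finally, $\min\{2,\,2/(M-1)\}\le4/M$. $\square$

The exponent is sharp. If $L\to\infty$ and $n^2/L\to c$, then $y_n(\pm L)\to e^{\pm c}$ by dominated convergence. The error for the scalar $\mathsf H\equiv L$ then tends to $e^{-2c}$, while the bound tends to $4e^{-2c}$.

## 4 Examples

**Example 4.1 (The ordinary exponential).** Take $N=1$, $\mathsf J=1$ and $\mathsf H\equiv L$. The $\mathsf V_k$ are normalized Legendre polynomials, and

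$$\beta_0=\sqrt L,\qquad\alpha_0=\frac L2,\qquad\alpha_k=0,\qquad\beta_k=\frac L{2\sqrt{4k^2-1}}\quad(k\ge1).$$

Formula (2.4) becomes Euler's continued fraction for $e^{zL}$.

**Example 4.2 (A non-commuting Hamiltonian).** Let $\mathsf J=\mathsf{Id}$, and define the first two Magnus terms

$$\Omega_1=\int_0^1\mathsf H(t)\,dt,\qquad\Omega_2=\frac12\int_0^1\!\!\int_0^t[\mathsf H(t),\mathsf H(s)]\,ds\,dt.$$

By (2.6),

$$\mathsf R_1(z)=\mathsf{Id}+z\,\Omega_1\big(\Omega_1-\tfrac z2\Omega_1^2-z\Omega_2\big)^{-1}\Omega_1.$$

For $z=-i$, this matrix is unitary and its error is at most $\delta_1(L)=L-2\arctan(L/2)$. Higher convergents reach far beyond the guaranteed range of the Magnus expansion. For instance, $\varepsilon_{20}(20)<5\cdot10^{-8}$.

### 4.1 Divergence of the $\ast$-Lanczos algorithm

Consider $\ell^2$ with an orthonormal basis $\boldsymbol f_1,\boldsymbol f_2,\boldsymbol e_0,\boldsymbol e_1,\dots$. Put

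$$\boldsymbol f(t)=\boldsymbol f_1\cos t+\boldsymbol f_2\sin t,\qquad\boldsymbol g(t)=-\boldsymbol f_1\sin t+\boldsymbol f_2\cos t,$$

$$\mathsf G(t)=\sum_{k\ge0}(\boldsymbol e_{k+1}\boldsymbol e_k^\dagger+\boldsymbol e_k\boldsymbol e_{k+1}^\dagger)+\boldsymbol f\boldsymbol e_0^\dagger+\boldsymbol e_0\boldsymbol f^\dagger+3\,\boldsymbol g\boldsymbol g^\dagger.$$

This describes a chain coupled to a rotating two-level system. The matrix $\mathsf G(t)$ is sparse, real symmetric and a trigonometric polynomial in $t$, and $\|\mathsf G(t)\|\le3$.

Let $a_n(t)$ be the $n$th $\ast$-Lanczos approximation [1, Section 2.2] of $\boldsymbol e_0^\dagger\mathsf U(t)\boldsymbol e_0$ for $\mathsf A=-i\mathsf G$. The exact value has modulus at most $1$.

**Theorem 4.3.** *For every $t$, the ordinary Lanczos algorithm on $(\mathsf G(t),\boldsymbol e_0)$ has all its off-diagonal coefficients in $[2^{-1/2},2^{1/2}]$. The $\ast$-Lanczos algorithm on $(-i\mathsf G,\boldsymbol e_0,\boldsymbol e_0)$ never breaks down. Nevertheless, for every $t>0$ and all sufficiently large $n$,*

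$$|a_n(t)|\ge\exp(2^{n-3}t).$$

The first $n$ steps are unchanged if the chain is cut after $\boldsymbol e_n$ or later. The same approximations therefore arise for finite Hermitian matrices of every size $N\ge n+3$. This does not contradict [1], where the error bound depends on the computed coefficients and exactness is asserted at step $N$.

*Proof.* **Step 1: frozen coefficients.** Let $\sigma$ be the semicircle law on $[-2,2]$, and let $\mu=\sigma+\delta_0$, where $\delta_x$ now denotes a unit point mass. The orthonormal polynomials $c_k$ of $\sigma$ are monic. They satisfy $c_{k+1}=yc_k-c_{k-1}$ and $|c_k(0)|\le1$. By their extremal property, the monic orthogonal polynomials of $\mu$ have squared norms in $[1,2]$.

At fixed $t$, the vector $\boldsymbol g$ is decoupled. The first off-diagonal Lanczos coefficient is $\sqrt2$, and the following ones are those of $\mu$. They are ratios of consecutive norms, which proves the first assertion.

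**Step 2: reduction to Padé approximation.** In the frame $(\boldsymbol f,\boldsymbol g)$, the equation $\psi'=-iz\mathsf G\psi$ has constant coefficients:

$$\psi_f'=\psi_g-iz\psi_0,\qquad\psi_g'=-\psi_f-3iz\psi_g,\qquad\psi_0'=-iz(\psi_1+\psi_f),$$

together with the equations of the chain. So the $(\boldsymbol e_0,\boldsymbol e_0)$ entry of the propagator depends only on the elapsed time. Its Laplace transform is $1/(p+z^2\Sigma)$, where

$$\Sigma=\int\frac{d\sigma(y)}{p+izy}+\frac{p+3iz}{p^2+1+3izp}=\int\frac{d\nu(y)}{p+izy},$$

$$\nu=\mu-\kappa\,\delta_x,\qquad\kappa=\frac1{p^2+1},\qquad x=3(1-\kappa).$$

All $\ast$-moments are thus convolution kernels with rational Laplace transforms. Such kernels form a field isomorphic to $\mathbb C(p)$. The $\ast$-Lanczos coefficients are obtained from the $\ast$-moments by sums, $\ast$-products and $\ast$-inverses [1, Section 2.3]. The algorithm is therefore the classical Lanczos recursion over $\mathbb C(p)$.

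As $p\to\infty$, the $j$th moment multiplied by $p^j$ tends to $(-i)^j\boldsymbol e_0^\dagger\mathsf G^j\boldsymbol e_0$. By Step 1, no Hankel determinant vanishes identically, so there is no breakdown.

By the matching moment property of [1], the Laplace transform $\hat a_n(p)$ is the $[n-1/n]$ Padé approximant in $z$ of $1/(p+z^2\Sigma)$, evaluated at $z=1$. Put $k=n-1$. Uniqueness of Padé approximants gives

$$\hat a_n=\frac1{p+\Sigma_k},$$

where $\Sigma_k$ is the $[k-1/k]$ approximant of $\Sigma$, evaluated at $z=1$.

**Step 3: a formula for $\Sigma_k$.** We compute the effect of the added point mass, in the spirit of Uvarov [16]. Let $\phi_j$ be the orthonormal polynomials of $\mu$. Let $\phi=(\phi_0,\dots,\phi_{k-1})^T$, and let $\Lambda$ be the $k\times k$ Jacobi matrix of $\mu$.

For large $|p|$, the difference $\Sigma|_{z=1}-\Sigma_k$ is the stationary value of

$$\int\frac{r(y)^2}{p+iy}\,d\nu(y)\qquad\text{over }\deg r\le k,\quad r(ip)=1.$$

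Indeed, write $r=1-(p+iy)q$. The stationarity conditions are the Galerkin equations for $q$, and the Galerkin value $\int q\,d\nu$ is the Padé approximant, as in Theorem 2.2(2).

Now write $r=r_0+(p+iy)\,s^T\phi$, where $r_0=\phi_k/\phi_k(ip)$ and $s\in\mathbb C^k$. The functional becomes

$$\int\frac{r_0^2\,d\mu}{p+iy}+s^T(p+i\Lambda)s-\frac{\kappa\,\big(r_0(x)+(p+ix)s^T\phi(x)\big)^2}{p+ix}.$$

The Sherman–Morrison formula gives its stationary value. We obtain $\Sigma_k=F+\eta/\Delta$, where

$$F=\int\frac{1-r_0^2}{p+iy}\,d\mu-\frac\kappa{p+ix},\qquad\eta=\frac{\kappa\,r_0(x)^2}{p+ix},$$

$$\Delta=1-\kappa(p+ix)\,\phi(x)^T(p+i\Lambda)^{-1}\phi(x).$$

Consequently,

$$\hat a_n=\frac1{p+F}-\frac{\eta}{(p+F)^2\,\widetilde\Delta},\qquad\widetilde\Delta:=\Delta+\frac\eta{p+F}. \tag{4.1}$$

By analytic continuation, this identity of meromorphic functions holds for $|p|\ge10$.

**Step 4: a spurious pole.** Let $P=|\phi(3)|$. Then $P^2$ is the maximum of $q(3)^2/\int q^2d\mu$ over $\deg q<k$. Taking $q=c_{k-1}$ gives $P\ge2^{k-1}/\sqrt2$. In particular, $k\log P=o(P)$.

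The following estimates are uniform on $|p|\ge P/2$ as $k\to\infty$. The zeros of the $\phi_j$ lie in $[-2,2]$, and $x-3=O(P^{-2})$. Hence

$$\frac{\phi_j(x)}{\phi_j(3)}=1+O(kP^{-2})\quad(j<k),\qquad(p+ix)(p+i\Lambda)^{-1}=\mathsf{Id}+O(P^{-1}).$$

Also, $|r_0|\le1$ on $[-2,2]$ and at $x$. Thus $F=O(1/|p|)$ and $\eta=O(|p|^{-3})$. It follows that

$$\widetilde\Delta=1-\frac{P^2}{p^2}\,(1+o(1)).$$

By Rouché's theorem, $\widetilde\Delta$ has exactly two zeros in $|p|\ge P/2$ for large $k$. They are simple and equal to $p_\pm=\pm P(1+o(1))$. Cauchy's estimates give $\widetilde\Delta'(p_+)=(2+o(1))/P$.

At $p=p_+$, the number $r_0(x)$ is a product of $k$ factors, each of modulus comparable to $1/P$. By (4.1), the residue $\omega$ of $\hat a_n$ at $p_+$ is therefore nonzero, and

$$\log|\omega|=O(k\log P)=o(P).$$

The rational function $\hat a_n$ vanishes at infinity and has all its poles in $|p|<2P$. So $a_n(t)$ is the integral of $e^{pt}\hat a_n(p)/(2\pi i)$ over the circle $|p|=2P$. Move this contour to the boundary of

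$$\{\,|p|\le2P,\ \operatorname{Re}p\le P/2\,\}.$$

Only the pole $p_+$ is crossed. On the new contour, $|p|\ge P/2$ and $\widetilde\Delta$ is bounded away from zero, so $\hat a_n=O(1/P)$. Therefore

$$a_n(t)=\omega\,e^{p_+t}+O(e^{Pt/2}),\qquad\log|a_n(t)|=(t+o(1))\,P.$$

Since $P\ge\sqrt2\cdot2^{n-3}$, the theorem follows. $\square$

The $\ast$-Lanczos process sees the *signed* measure $\nu$, although $\mathsf G$ is Hermitian. The inner product (2.2) restores positivity.

## 5 Outlook: Numerical implementation

The coefficients in Table 1 are full $N\times N$ matrices, like the terms of the Magnus expansion. For large sparse problems, Lemma 3.4 allows us to work with single vectors instead.

Let $\mathsf J=\mathsf{Id}$, and let $\boldsymbol v,\boldsymbol w$ be unit vectors. Choose

$$u\in\operatorname{span}\{K^jB\boldsymbol v\}_{j<n},\qquad\tilde u\in\operatorname{span}\{(K^\dagger)^jB\boldsymbol w\}_{j<n}$$

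so as to minimize the $\mathcal H$-norms of the residuals

$$s=B\boldsymbol v-(1-zK)u,\qquad\tilde s=B\boldsymbol w-(1-\bar zK^\dagger)\tilde u.$$

These are two ordinary least-squares problems with $n$ unknowns each. The procedure is waveform GMRES [17], run in the inner product (2.2). Define

$$m_n:=\boldsymbol w^\dagger\boldsymbol v+z\langle B\boldsymbol w,u\rangle+z\langle\tilde u,s\rangle.$$

**Theorem 5.1.** *Let $\mathsf J=\mathsf{Id}$ and $n\ge1$. Then*

$$|\boldsymbol w^\dagger\mathsf U_z(1)\boldsymbol v-m_n|\le\begin{cases}(1+L)\,\varepsilon_n(L),&z=-i,\\[2pt] 2\big/\big((1+n/L)^{2n+1}-1\big),&z=-1.\end{cases}$$

*Proof.* By (2.3), the error equals $z\langle\tilde s,(1-zK)^{-1}s\rangle$. By Lemma 3.4, $\|s\|,\|\tilde s\|\le\rho_n(z)$.

For $z=-1$, we have $\|(1+K)^{-1}\|\le1$. The bound then follows from (3.8) and the lower bound on $y_k(L)$.

For $z=-i$, the term $k=n$ in (3.5), together with (3.1), gives $\rho_n(-i)^2\le\varepsilon_n(L)$. Variation of constants gives

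$$\big((1-zK)^{-1}s\big)(t)=s(t)+z\int_0^t\mathsf U_z(t)\mathsf U_z(\tau)^{-1}\mathsf H(\tau)s(\tau)\,d\tau.$$

By unitarity and the Cauchy–Schwarz inequality, the integral has Euclidean norm at most $\sqrt L\,\|s\|$. Its $\mathcal H$-norm is then at most $L\|s\|$, so $\|(1-zK)^{-1}\|\le1+L$. $\square$

Suppose that time is discretized with $N_t$ nodes and that $\mathsf H$ has $N_{nz}$ nonzero entries. Applying $K$ requires one matrix–vector product per node and a cumulative sum. Computing $m_n$ thus takes $O(nN_tN_{nz}+n^2N_tN)$ operations, compared with the estimate $O(nN_t^3N_{nz})$ in [1, Section 5]. The grid must still resolve the time dependence of $\mathsf H$. We do not analyze discretization or rounding errors here.

## 6 Conclusion

Using a positive Hamiltonian as the weight of the inner product leads to a Lanczos process for the time-ordered exponential that never breaks down. Its continued fraction is infinite, but it converges on every bounded interval for every integrable coefficient matrix, after the reductions of Section 2.1. For the Schrödinger equation, every convergent is unitary, and the worst-case error is exactly that of the scalar Padé approximant.

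The $\ast$-Lanczos algorithm admits no comparable dimension-free bound, even for smooth, bounded Hermitian Hamiltonians. Its central idea, matching the moments of a time-ordered exponential with a tridiagonal matrix, does yield such bounds once the orthogonalization is carried out in a positive inner product.

## References

[1] P.-L. Giscard, S. Pozza, A Lanczos-like method for non-autonomous linear ordinary differential equations, *Boll. Unione Mat. Ital.* 16 (2023), 81–102.

[2] P.-L. Giscard, S. Pozza, Tridiagonalization of systems of coupled linear differential equations with variable coefficients by a Lanczos-like method, *Linear Algebra Appl.* 624 (2021), 153–173.

[3] P.-L. Giscard, K. Lui, S. J. Thwaite, D. Jaksch, An exact formulation of the time-ordered exponential using path-sums, *J. Math. Phys.* 56 (2015), 053503.

[4] P. C. Moan, J. Niesen, Convergence of the Magnus series, *Found. Comput. Math.* 8 (2008), 291–301.

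[5] F. Casas, Sufficient conditions for the convergence of the Magnus expansion, *J. Phys. A* 40 (2007), 15001–15017.

[6] L. Bagnasacco, V. Giovannetti, Improved convergence radius of the Fer expansion for Hermitian generators, arXiv:2609.28302 (2026).

[7] K. Takahashi, A. del Campo, Krylov subspace methods for quantum dynamics with time-dependent generators, arXiv:2408.08383 (2024).

[8] S. Pozza, Best polynomial approximation for non-autonomous linear ODEs in the $\star$-product framework, arXiv:2404.19645 (2024).

[9] V. L. Druskin, L. A. Knizhnerman, Two polynomial methods of calculating functions of symmetric matrices, *USSR Comput. Math. Math. Phys.* 29 (1989), 112–121.

[10] M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, *SIAM J. Numer. Anal.* 34 (1997), 1911–1925.

[11] M. S. Brodskii, *Triangular and Jordan Representations of Linear Operators*, American Mathematical Society, 1971.

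[12] G. A. Baker Jr., P. Graves-Morris, *Padé Approximants*, 2nd ed., Cambridge University Press, 1996.

[13] B. von Sydow, Padé approximation of matrix-valued series of Stieltjes, *Ark. Mat.* 15 (1977), 199–210.

[14] F. V. Atkinson, *Discrete and Continuous Boundary Problems*, Academic Press, 1964.

[15] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] V. B. Uvarov, The connection between systems of polynomials orthogonal with respect to different distribution functions, *USSR Comput. Math. Math. Phys.* 9 (1969), 25–36.

[17] A. Lumsdaine, D. Wu, Krylov subspace acceleration of waveform relaxation, *SIAM J. Numer. Anal.* 41 (2003), 90–111.
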